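# SEQUENTIAL DESIGNS FOR NEARLY LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

**Summary.** We study first order regression in $k$ variables when the true regression function is known only to lie within $c$ of a linear function. All estimators are allowed, and the loss is the largest squared error of the fitted plane. Suppose $k$ and $n/k$ both outgrow every power of $\log n$. On the cube, the ball and a class of regions between them, the minimax risk for designs of size $n$ fixed in advance is shown to be asymptotic to $c^2k/\log(n/k)$. For sequential designs it is asymptotic to $c^2k/(2\log n)$. Thus $n$ sequential observations do the work of $kn^2$ observations planned in advance. We also bound the advantage of sequential designs on an arbitrary symmetric region, and give regions on which they divide the risk by a factor of nearly $k$.

*Key Words:* Robust designs, sequential designs, minimax risk, bounded contamination, nonlinear estimators, cubes, balls.

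*AMS Subject Classifications:* Primary 62K05, 62L05; Secondary 62C20, 62J05.

## 1. Introduction.

Suppose that we observe

$$Y(x_j)=\beta_0+\beta'x_j+g(x_j)+e_j,\qquad j=1,\dots,n, \tag{1.1}$$

where the $x_j$ are chosen from a compact set $X\subset R^k$, the $e_j$ are random errors, and $g$ is an unknown departure from linearity. Box and Draper (1959) showed that the bias due to $g$ can matter more than the variance. Huber (1975) bounded $g$ in mean square and obtained minimax designs, but these have densities. Marcus and Sacks (1976) bounded $g$ pointwise and obtained finitely supported designs for one variable.

Li and Notz (1980) treated several variables under the bound $|g|\le c$. They proved that the support may be moved to the extreme points of $X$. They then showed that the classical designs for the cube and simplex, used with least squares, minimize the largest mean square error of the coefficients. Their estimators are linear and their designs are fixed in advance. For the maximal error of the fitted plane they obtained only the reduction to extreme points. It is under this loss that contamination does serious harm: on the cube, every linear estimator has risk at least $c^2k/3$ (see Section 5). The question is how much of this can be avoided, and by what kind of experiment.

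The same model has since been studied in learning theory. On the cube, Chierichetti, Das, Dasgupta and Kumar (2015) showed that polynomially many observations cannot improve on a maximal error of $c\sqrt k$ by more than a logarithmic factor. Feige, Feldman and Talgam-Cohen (2017) attained order $c\sqrt k$ with a Hadamard design. Lattimore, Szepesvári and Weisz (2020) attained it on every region and, following Du, Kakade, Wang and Yang (2020), gave regions where the error is at least of order $c\sqrt{k/\log n}$. They also showed that, if a procedure must be accurate with probability one, sequential choice reduces the error by a factor of at most about two.

Filmus, Moran and Nesterova (2026) treat the ball when the contamination may be chosen anew as the experiment proceeds. They find the limiting error as $n\to\infty$ with $k$ fixed, and show that the error is unbounded when $n$ is subexponential in $k$.

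Here $g$ is a fixed function, as it is for Li and Notz, and neither the estimator nor the design is restricted. On the cube, the ball and the intermediate regions of Section 3, the minimax risks of fixed and of sequential designs are shown to satisfy

$$R_{\rm fix}(n)\sim\frac{c^2k}{\log(n/k)},\qquad R_{\rm seq}(n)\sim\frac{c^2k}{2\log n}. \tag{1.2}$$

For $n=k^a$, $a>1$, the ratio tends to $2a/(a-1)$, and it becomes unbounded when $n=k^{1+o(1)}$. The main result is the construction attaining the second formula. Roughly, a fixed design must contain about $k$ points at which a poor fit is visibly wrong, and such points are rare. A sequential design needs to locate only one source of them, after which it can produce the rest cheaply.

Several ingredients are borrowed. The order $k/\log(n/k)$ is familiar from work of Spencer (1985) and Gluskin (1989); our concern in Section 3 is the constant. Jung's theorem and the midrange response to a simplex are used there as in Filmus, Moran and Nesterova. Lemma 2.2 is the standard two-point argument. Weak correlations are amplified by averaging in Hardt and Woodruff (2013) and by majority vote in Blum and Hardt (2015), for other purposes. The example in Section 5 follows the two-stage pattern of Heinrich (2024).

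## 2. General results.

Primes denote transposes, $|u|$ is the Euclidean norm, and $|u|_1=\sum|u_i|$. We write $\chi(t)$ for the point of $[-1,1]$ nearest to $t$. The letter $C$ stands for constants depending at most on $\sigma/c$ and a chosen tolerance $\epsilon$.

Throughout, $X=-X$ is compact and spans $R^k$. The errors are independent and identically distributed with mean 0 and variance $\sigma^2<\infty$. The numbers $c>0$ and $\sigma\ge0$ are known. A design is

- *fixed* if $x_1,\dots,x_n$ are constants;
- *randomized* if they are drawn from some joint distribution before any response is seen;
- *sequential* if each $x_j$ may depend on earlier responses and on auxiliary randomization.

The risk of a design and estimator is $\sup E\|\hat\beta-\beta\|^2$, the supremum being over $\beta_0$, $\beta$ and measurable $g$ with $|g|\le c$. Its infima over the three classes are $R_{\rm fix}(n)\ge R_{\rm ran}(n)\ge R_{\rm seq}(n)$. In this section $\|\cdot\|$ is any norm. In later sections

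$$\|u\|=\max_{x\in X}|u'x|. \tag{2.1}$$

Li and Notz also require $g$ to be orthogonal to the linear functions under Lebesgue measure. This has no effect on a design confined to a fixed null set, since $g$ may be set to zero off that set. In particular it does not change $R_{\rm fix}$. We omit the condition. All our upper bounds hold a fortiori for their class. Our lower bounds hold for their class when the design is so confined, but a random design with a density could exploit orthogonality.

We shall use two known results.

**(A)** (Jung (1901).) A subset of Euclidean space of diameter $D$ lies in a ball of radius $D/\sqrt2$.

**(B)** (Haussler and Welzl (1987); Blumer, Ehrenfeucht, Haussler and Warmuth (1989).) Let $\xi$ be a probability measure on $R^k$ and $0<\pi\le1/2$. Some set of at most $C(k/\pi)\log(k/\pi)$ points of its support meets every open half-space of measure at least $\pi$.

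For upper bounds it is convenient to use a *bounded model*, in which a *reading* at $x$ is

$$Z=\beta'x+h(x)+\zeta .$$

Here $h$ is odd, the $\zeta$ of successive readings are independent with a common symmetric law, and $\sup|h|+\operatorname{ess\,sup}|\zeta|\le1$. The risk is maximized over $\beta$, $h$ and that law. The *feasible set* $K$ consists of all $u$ such that $|Z-u'x|\le1$ for every reading taken so far. It is closed and convex and contains $\beta$.

**LEMMA 2.1.** Let $\epsilon>0$. Suppose a procedure using at most $N\ge\max(k,2)$ readings has risk $\rho$ in the bounded model. Then a procedure of the same class, using at most $CN\log N$ observations, has risk at most $(1+\epsilon)^3c^2\rho$ in model (1.1).

*Proof.* Choose units so that $(1+\epsilon)c=1$, and put $\eta=1-c$. Average enough replicates of $(Y(x)-Y(-x))/2$ to make the variance at most $\eta^2/16$. Let $Z$ be the median of $\nu$ such averages, where $\nu\ge3$ is odd. Then $Z=\beta'x+h(x)+\zeta$, where $h$ is the odd part of $g$ and $\zeta$ is symmetric and depends only on the errors. Chebyshev's inequality gives

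$$\Pr(|\zeta|>t\eta)\le2^\nu(16t^2)^{-\nu/2}=(2t)^{-\nu},\qquad t\ge1.$$

Let $W$ be the largest $|\zeta|$ among $N+k$ readings. Conditionally on $W\le\eta$ we are in the bounded model.

Let $D=\max\{\|u\|:|u'x|\le1\text{ on }X\}$. Taking $\beta=\pm u$, $h=\mp u'x$, $\zeta=0$ shows that $\rho\ge D^2$. Take $k$ extra readings at points of $X$ with maximal absolute determinant, and let $b^0$ interpolate them. Every point of $X$ is a combination of these points with coefficients in $[-1,1]$, so $\|b^0-\beta\|\le kD(c+W)$.

Run the given procedure, but replace its output $b$ by $b^0$ if $b$ is undefined or $\|b-b^0\|>2kD$. When $W\le\eta$ this does not increase the error. In all cases the error is at most $kD(3+W)$, so the event $W>\eta$ contributes at most $CN^3D^22^{-\nu}$ to the risk. This is at most $\epsilon\rho$ for some $\nu\le C\log N$. ∎

**LEMMA 2.2.** Let $P_0$ be the law of a sequential experiment when the regression function is zero. For every $u$, the risk is at least $\|u\|^2P_0(\max_j|u'x_j|\le c)$.

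*Proof.* Take $\beta_0=0$, $\beta=\pm u$ and $g(x)=\mp c\chi(u'x/c)$. With common errors and randomization, both experiments agree with the null experiment on the stated event. Now use $\|b-u\|^2+\|b+u\|^2\ge2\|u\|^2$. ∎

These lemmas limit what sequential designs can gain on any region.

**THEOREM 2.1.** For $\epsilon>0$, $n\ge2$ and $N\ge Ckn\log^2(kn)$,

$$R_{\rm fix}(N)\le(4+\epsilon)R_{\rm seq}(n).$$

If the norm comes from an inner product, 4 may be replaced by 2.

*Proof.* Take a sequential procedure of risk $R$ and a small $\eta>0$, and put $t^2=R/(1-\eta)$. Let $\xi$ be the law under $P_0$ of a randomly selected design point multiplied by a random sign. If $\|u\|>t$, Lemma 2.2 gives $\xi(u'x>c)\ge\eta/(2n)$.

By (B), some set of $Ckn\log(kn)$ points meets all these half-spaces. After readings at those points, $K$ has diameter at most $2t/c$. Any point of $K$ is then within $2t/c$ of $\beta$. For an inner product norm, (A) supplies a point within $\sqrt2\,t/c$. Apply Lemma 2.1. ∎

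## 3. Results for fixed designs.

Let $V=\{-1,+1\}^k$, let $P$ be the uniform distribution on $V$, and put $a_i=\max_{x\in X}|x_i|$. The $i$-th *axial point* has $i$-th coordinate $a_i$ and all others zero. We assume that

$$V\subset X\subset\{x:|x|\le\sqrt k\},\quad\text{and } X \text{ contains the axial points.} \tag{3.1}$$

This holds for every compact convex set between the cube and its circumscribed ball that is invariant under coordinate reflections. Since rescaling $X$ does not change the risks, it covers all $\ell_p$ balls with $2\le p\le\infty$. It implies

$$|u|_1\le\|u\|\le\min\Big(\sqrt k\,|u|,\ \sum a_i|u_i|\Big). \tag{3.2}$$

Limits are taken with $c$ and the error law fixed, and with $k,n\to\infty$ in such a way that

$$\min(k,\,n/k)/(\log n)^A\to\infty\quad\text{for every }A. \tag{3.3}$$

They are uniform over regions satisfying (3.1). We fix $0<\epsilon<1/4$ and write

$$L=\log n,\qquad\Lambda=\log(n/k),\qquad\theta=L^{-10}.$$

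The *pilot design* consists of the axial points together with the rows formed by $k$ columns of a Sylvester Hadamard matrix of order less than $2k$. The mean of $(d'x)^2$ over these rows is $|d|^2$. Hence, once the pilot design has been read, the difference $d$ of any two feasible vectors satisfies

$$|d|\le2,\qquad a_i|d_i|\le2\quad(i=1,\dots,k). \tag{3.4}$$

If $s$ is a uniform sign vector and $\Pi$ is an orthogonal projection of rank at most $p$, then

$$E\exp(\lambda|\Pi s|^2/2)\le(1-\lambda)^{-p/2},\qquad0<\lambda<1. \tag{3.5}$$

Indeed, with $z$ standard normal, the left side is $E\exp(\sqrt\lambda\,z'\Pi s)\le E\exp(\lambda|\Pi z|^2/2)$.

Two further lemmas are needed.

**LEMMA 3.1.** Divide the coordinates into $B$ ordered blocks. Let $Q$ be a law on $V$ under which, given the earlier blocks, the coordinates of each block are independent with means $m_i$, which may depend on the earlier blocks. Suppose always $|m_i|\le\alpha<1$, and $\sum m_i^2\le T^2/B$ within each block. Then for every event $F$,

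$$P(F)\ge Q(F)^{1+1/\epsilon}\exp\Big(-\frac{(1+\epsilon)T^2}{2(1-\alpha)}\Big).$$

*Proof.* We have $dQ/dP=\prod(1+m_ix_i)$. By Taylor's theorem the average of $(1\pm m)^{1+\epsilon}$ is at most $\exp\{\epsilon(1+\epsilon)m^2/(2-2\alpha)\}$. Integrating the blocks in reverse order gives

$$E_P(dQ/dP)^{1+\epsilon}\le\exp\{\epsilon(1+\epsilon)T^2/(2-2\alpha)\}.$$

Apply Hölder's inequality to $Q(F)=E_P(1_F\,dQ/dP)$. ∎

**LEMMA 3.2.** Let $v_1,\dots,v_N$ be vectors of length at most 1, and let $s$ be a uniform sign vector of the same dimension. Let $t>0$ and let $1\le p\le N$ be an integer. Except with probability at most

$$\big[(eN/p)\,\epsilon^{-1/2}e^{-(1-\epsilon)t^2/2}\big]^p,$$

there is a $u$ with $|u-s|^2\le pt^2$ and $|v_j'u|\le t$ for all $j$.

*Proof.* Let $\Pi_I$ project onto the span of $\{v_j:j\in I\}$. By (3.5) and a union bound, outside an event of the stated probability we have $|\Pi_Is|^2<pt^2$ for every $I$ of size $p$, and hence for every smaller $I$.

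Starting with $I$ empty, adjoin an index $j$ with $|v_j'(s-\Pi_Is)|>t$ for as long as one exists. (This is orthogonal matching pursuit.) Each step raises $|\Pi_Is|^2$ by more than $t^2$, so there are fewer than $p$ steps. Take $u=s-\Pi_Is$ at the end. ∎

**THEOREM 3.1.** Under (3.1) and (3.3), $R_{\rm fix}(n)\sim c^2k/\log(n/k)$.

*Proof.* For the upper bound, work in the bounded model. Put $T^2=2(1-2\epsilon)\Lambda$ and $\psi(d)^2=\sum\min(d_i^2,\theta^2)$.

Suppose $|d|\le2$ and $\psi(d)\ge2(1+\epsilon)/T$. Let $Q$ have independent coordinates with means $m_i=T\theta\chi(d_i/\theta)/\psi(d)$. Then $|m|=T$ and $|m_i|\le T^2\theta/2\to0$. Under $Q$, the variable $d'x$ has mean at least $T\psi(d)\ge2+2\epsilon$ and variance at most 4. Cantelli's inequality gives $Q(d'x>2)\ge\epsilon^2/2$. By Lemma 3.1 with $B=1$, for large $k$,

$$P(d'x>2)\ge e^{-(1-\epsilon)\Lambda}.$$

By (B), some set of at most $CLne^{-\epsilon\Lambda}$ vertices meets all these half-spaces. Read these vertices and the pilot design. This takes $o(n/L)$ readings, and afterwards $\psi(u-\tilde u)<2(1+\epsilon)/T$ for all $u,\tilde u\in K$.

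Choose $u^0\in K$. Let $\phi(u)$ be the point nearest to $u$ in the box with centre $u^0$ and sides of length $\theta$. Then $|\phi(u)-\phi(\tilde u)|\le\psi(u-\tilde u)$. By (A) there is a $b$ within $\sqrt2(1+\epsilon)/T$ of every point of $\phi(K)$. By (3.4), $\beta-\phi(\beta)$ has at most $16/\theta^2$ nonzero coordinates, the $i$-th being at most $2/a_i$ in size. Hence

$$\|b-\beta\|\le\sqrt{2k}\,(1+\epsilon)/T+32/\theta^2.$$

The last term is negligible by (3.3). Apply Lemma 2.1 and let $\epsilon\to0$.

For the lower bound, fix a design and an integer $q$. Let $s^1,\dots,s^q$ be independent and uniform on $V$, with average $\bar s$. With probability at least $1/2$ we have $|\bar s|_1\le2k/\sqrt q$.

Apply Lemma 3.2 in $R^{qk}$ to the $N=q^2n$ linear forms $x_j'(s^l-s^m)/\sqrt{2k}$, with $p=\lceil k/\Lambda^2\rceil$ and $t^2=2\Lambda/(1-2\epsilon)$. The exceptional probability tends to zero, and $pt^2=o(k)$. We therefore obtain $s^l$ and $u^l$ such that

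$$|\bar s|_1\le2k/\sqrt q,\qquad|u^l-s^l|_1=o(k),\qquad|x_j'(u^l-u^m)|\le t\sqrt{2k}\quad\text{for all }j,l,m. \tag{3.6}$$

Put $\delta=2c/(t\sqrt{2k})$, $\beta^l=\delta u^l$ and $\beta_0=0$. Let $f(x)$ be the midrange of the $q$ numbers $x'\beta^l$, and let $g^l(x)=c\chi((f(x)-x'\beta^l)/c)$. By (3.6), all $q$ regression functions equal $f$ at the design points. They therefore give the same distribution of data.

For any random sign vector $s$ and any fixed $b$, the inequality $|s_i-b_i|\ge1-s_i\chi(b_i)$ gives

$$E|s-b|_1\ge k-|Es|_1. \tag{3.7}$$

Thus the average over $l$ of $|\hat\beta-\beta^l|_1$ is always at least $\delta k(1-2/\sqrt q-o(1))$. Since $\delta^2k^2=(1-2\epsilon)c^2k/\Lambda$, the lower bound follows from (3.2) on letting $q\to\infty$ and $\epsilon\to0$. ∎

## 4. Results for sequential designs.

We keep the assumptions of Section 3 and work in the bounded model. Put

$$T^2=2(1-2\epsilon)L,\qquad\tau=(1+3\epsilon)/T,\qquad B=\lceil L^4\rceil,\qquad M=5/\epsilon,$$

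and let $J$ be the least odd integer not less than $L^{12}$.

Suppose the pilot design has been read, and let $b$ be a current estimate consistent with it. Write $d=\beta-b$. Let $d^*$ be obtained from $d$ by setting to zero the coordinates larger than $\theta$ in size. There are at most $4/\theta^2$ of these, so (3.2) and (3.4) give

$$\|d\|\le\sqrt k\,|d^*|+8/\theta^2. \tag{4.1}$$

Our aim is to reach $|d^*|<\tau$.

The *residual* of a reading at $x$ is $Z-b'x$; it is within 1 of $d'x$. A *vote* at $x$ is obtained by taking a reading and then drawing a random sign with mean $\chi((Z-b'x)/M)$. Let $r(x)$ be the expected vote. The function $r$ is odd, and $|r|\le1$.

A *probe* is a face of the cube together with a set $A$ of its free coordinates. To draw a random probe, assign the coordinates independently and uniformly to blocks $A_1,\dots,A_B$, and choose $l$ uniformly from $1,\dots,B$. Fix the coordinates in $A_1,\dots,A_{l-1}$ at independent uniform signs, and put $A=A_l$.

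A *trial* of a probe consists of three steps.

(i) Draw $J$ independent uniform vertices $x^1,\dots,x^J$ of the face and obtain votes $\omega_1,\dots,\omega_J$ at them.

(ii) For $i\in A$ put $y_i=\operatorname{sign}\sum_j\omega_jx^j_i$. For $i\notin A$ let the $y_i$ be independent uniform signs.

(iii) Take a reading at $y$. The trial is a *hit* if the residual exceeds 2.

After a hit, every feasible $u$ satisfies

$$(u-b)'y>1. \tag{4.2}$$

**LEMMA 4.1.** Fix a probe. For $i\in A$ let $v_i$ be the mean of $r(x)x_i$ over the vertices of its face. Then, for large $k$,

$$Ey_i=\kappa\lambda_iv_i\quad(i\in A),\qquad\text{where }\ \kappa\ge\sqrt J/2,\quad0<\lambda_i\le1,\quad\sum_{i\in A}(1-\lambda_i^2)\le J, \tag{4.3}$$

and

$$E(u'y)^2\le3J|u|^2\quad\text{for every }u. \tag{4.4}$$

*Proof.* The $\omega_jx^j_i$, $j=1,\dots,J$, are independent signs with mean $v_i$. Differentiating the binomial tail shows that their majority has mean

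$$\kappa\int_0^{v_i}(1-t^2)^{(J-1)/2}dt,\qquad\kappa=J\binom{J-1}{(J-1)/2}2^{1-J}\ge\sqrt J/2.$$

Let $\lambda_i$ be the average of the integrand, with $\lambda_i=1$ if $v_i=0$. Then $0<\lambda_i\le1$ and $\lambda_i\ge1-Jv_i^2/6$. Bessel's inequality gives $\sum v_i^2\le1$, and (4.3) follows.

The restriction of $\omega_jx^j$ to $A$ has density at most 2 relative to the uniform law. Majorities of uniform signs are uniform, so $y$ has density at most $2^J$ relative to $P$. For $|u|=1$, Jensen's inequality and (3.5) now give $E(u'y)^2\le4\log(2^J\sqrt2)\le3J$. ∎

The next lemma is the main step. It says that a poor estimate is exposed by a proportion of probes large enough to be found with fewer than $n$ readings.

**LEMMA 4.2.** Suppose $|d|\le2$ and $|d^*|\ge\tau$. For large $k$, with probability at least $n^{\epsilon-1}$ a random probe has hit probability at least $1/J$.

*Proof.* *Step 1: The blocks.* The sum of the $d_i^{*2}$ over a block has mean $\mu=|d^*|^2/B$ and variance at most $\theta^2\mu$. By Chebyshev's inequality, all $B$ sums are at least $(1-\epsilon/2)\tau^2/B$, except with probability at most $4B^2\theta^2/(\epsilon\tau)^2\to0$. Fix a partition with this property.

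Given the signs in the first $l-1$ blocks, let $v$ and $\lambda$ be the vectors of Lemma 4.1 for the corresponding probe. Put $w_i=\lambda_id_i$ for $i\in A_l$. Since $J\theta^2=o(\tau^2/B)$, (4.3) gives

$$|w|^2\ge(1-\epsilon/2)\tau^2/B-J\theta^2\ge(1+\epsilon)^2/(T^2B). \tag{4.5}$$

Put $\alpha=T/\sqrt B$, which tends to zero. Define a law $Q$ on $V$ block by block: given the earlier blocks, the coordinates in $A_l$ are independent with mean vector $m=\alpha w/|w|$. This law is used only in the analysis.

*Step 2: Votes are positive on average under $Q$.* Since $\lambda_i\ge\lambda_i^2$, each block satisfies

$$\sum_{i\in A_l}m_id_i\ge\alpha|w|\ge(1+\epsilon)/B.$$

The residual at $x$ is therefore at least $\epsilon+U$, where $U=\sum_{i=1}^kd_i(x_i-m_i)$. Under $Q$ this is a sum of martingale differences, so $E_QU=0$ and $E_QU^2\le4$. Using $\chi(t)\ge t-t^2/4$, we get

$$E_Qr\ge\frac\epsilon M-\frac5{4M^2}>\frac{\epsilon^2}7. \tag{4.6}$$

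*Step 3: The gain comes from the linear terms.* Let $r_l$ be the conditional expectation of $r$ under $P$ given the first $l$ blocks. Thus $r_0=0$ and $r_B=r$. Put $D_l=r_l-r_{l-1}$. Write $E^l$ for expectation given the first $l-1$ blocks, and put $s_l^2=E_P^lD_l^2$. Then $E_P^lD_l=0$, and $E_P^l(D_lx_i)=v_i$ for $i\in A_l$.

The conditional density of block $l$ under $Q$ is $\ell=\prod_{i\in A_l}(1+m_ix_i)$. By orthogonality of the monomials,

$$E_P^l(\ell-1)^2\le e^{\alpha^2}-1\le4\alpha^2,\qquad E_P^l\Big(\ell-1-\sum_{i\in A_l}m_ix_i\Big)^2\le e^{\alpha^2}-1-\alpha^2\le\alpha^4.$$

The Cauchy–Schwarz inequality now gives

$$|E_Q^lD_l-m'v|\le\alpha^2s_l \tag{4.7}$$

and

$$E_Q^l(r_l^2-r_{l-1}^2)=s_l^2+E_P^l[(\ell-1)D_l(r_l+r_{l-1})]\ge s_l^2-4\alpha s_l\ge s_l^2/2-8\alpha^2.$$

Summing the last inequality and using $|r|\le1$, we find $\sum_lE_Qs_l^2\le2+16T^2$. Consequently

$$\alpha^2\sum_lE_Qs_l\le T^2B^{-1/2}(2+16T^2)^{1/2}\to0.$$

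By (4.6) and (4.7), the sum over the blocks of $E_Q(m'v)$ is at least $\epsilon^2/8$ for large $k$.

*Step 4: Return to $P$.* For some $l$ we have $E_Q(m'v)\ge\epsilon^2/(8B)$. Since $m'v\le1$, the event $F=\{m'v\ge\epsilon^2/(16B)\}$ has $Q(F)\ge\epsilon^2/(16B)$. It depends only on the first $l-1$ blocks. Lemma 3.1 gives

$$P(F)\ge n^{-1+\epsilon+2\epsilon^2-o(1)}.$$

Allowing a factor $1/2$ for the partition and $1/B$ for the choice of $l$, a random probe is of this kind with probability at least $n^{\epsilon-1}$.

For such a probe, (4.3) and (4.5) give

$$E(d'y)=\kappa w'v=\frac{\kappa|w|}{\alpha}\,m'v\ge\frac{\kappa\epsilon^2}{16T^2B}\to\infty.$$

In particular $E(d'y)\ge7$ for large $k$. By (4.4),

$$4\le E(d'y;\,d'y>3)\le[12J\Pr(d'y>3)]^{1/2}.$$

So $\Pr(d'y>3)\ge1/J$, and $d'y>3$ guarantees a hit. ∎

We can now describe the design. Read the pilot design and choose any $b\in K$. Then repeat the following round.

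(a) Draw $N_1=\lceil Ln^{1-\epsilon}\rceil$ independent probes and make $J^3$ trials of each.

(b) Select a probe with the most hits and make $N_2=kJ^{10}$ further trials of it.

(c) Let $b^+$ be the point of the current feasible set nearest to $b$ in Euclidean distance. If $|b^+-b|\le J^{-2}$, stop and report $b$. Otherwise replace $b$ by $b^+$.

**LEMMA 4.3.** If $|d^*|\ge\tau$ at the start of a round, the conditional probability of stopping in that round is $O(J^{-10})$.

*Proof.* By Lemma 4.2, except with probability $1/n$ some probe in (a) has hit probability at least $1/J$. By Hoeffding's inequality, except with probability $2N_1e^{-J/8}$ every observed frequency is within $1/(4J)$ of its mean. Outside these events, the selected probe has hit probability at least $1/(2J)$.

Condition on such a probe. Let $H_j$ be the indicator of a hit in the $j$-th trial of (b), and let $y^j$ be the point produced in that trial. Put

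$$\bar H=N_2^{-1}\sum H_j,\qquad\bar y=N_2^{-1}\sum H_jy^j.$$

By (4.4), $|E\bar y|\le\sqrt{3J}$. Also $E|\bar y-E\bar y|^2\le k/N_2$ and $\operatorname{Var}\bar H\le1/N_2$. Hence, except with probability $O(J^{-10})$,

$$\bar H\ge1/(4J),\qquad|\bar y|\le\sqrt{3J}+1.$$

By (4.2), $(b^+-b)'\bar y\ge\bar H$. Thus $|b^+-b|\ge[4J(\sqrt{3J}+1)]^{-1}>J^{-2}$ for large $k$. ∎

Since the feasible set is convex and contains $\beta$,

$$|\beta-b^+|^2\le|\beta-b|^2-|b^+-b|^2.$$

Initially $|\beta-b|^2\le4$, so there are at most $4J^4+1$ rounds. The number of readings is therefore always at most

$$3k+(4J^4+1)(J+1)(N_1J^3+N_2)=(k+n^{1-\epsilon})L^{O(1)}=o(n/L).$$

By Lemma 4.3 the reported $b$ has $|d^*|<\tau$ except with probability $O(J^{-6})$. In any case $\|d\|^2\le4k$. By (4.1) the risk in the bounded model is at most

$$(\sqrt k\,\tau+8/\theta^2)^2+O(kJ^{-6})=(1+o(1))\frac{(1+3\epsilon)^2}{1-2\epsilon}\cdot\frac k{2L}.$$

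Applying Lemma 2.1 and letting $\epsilon\to0$ gives $R_{\rm seq}(n)\le(1+o(1))c^2k/(2L)$.

For the converse, take any sequential procedure and run it under $P_0$. Let $s$ be independent of the run and uniform on $V$, and put $\delta^2=c^2/(2k\log(nL))$. Since $|x_j|^2\le k$, Hoeffding's inequality gives $\Pr(\max_j|\delta s'x_j|>c)\le2/L$. The same bound holds for some fixed $s$. Lemma 2.2 with $u=\delta s$ shows that the risk is at least $(1-2/L)\delta^2k^2\sim c^2k/(2L)$.

This establishes the main theorem.

**THEOREM 4.1.** Under (3.1) and (3.3),

$$R_{\rm seq}(n)\sim\frac{c^2k}{2\log n}.$$

Consequently $R_{\rm seq}(n)\sim R_{\rm fix}(kn^2)$, and $R_{\rm fix}(n)/R_{\rm seq}(n)\sim2\log n/\log(n/k)$.

**REMARK.** On the ball the norm (2.1) is Euclidean. For $n=k^a$, $a>1$, and $\gamma\ge0$, Theorems 3.1 and 4.1 give

$$R_{\rm fix}(k^\gamma n)/R_{\rm seq}(n)\to2a/(a+\gamma-1).$$

So the inner product form of Theorem 2.1 fails if the factor $k$ is replaced by $k^\gamma$ with $\gamma<1$. Taking $a$ large shows that its constant 2 cannot be lowered, whatever fixed power of $k$ is allowed.

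## 5. Additional results.

In Cases 1 to 3 we assume (3.1) and (3.3).

*Case 1. Other losses.*

On the unit ball our loss is $\sum_{i=1}^k(\hat\beta_i-\beta_i)^2$, so there (1.2) gives the minimax mean square error of the slopes.

On any of our regions, two observations at $\pm x$ estimate $\beta_0$ with bounded mean square error. Hence (1.2) also holds for the risk

$$E\max_{z\in X}(\hat\beta_0+\hat\beta'z-EY(z))^2.$$

It remains true if the maximum is taken outside the expectation, as in Section 5 of Li and Notz. This can only lower the risk, so only the lower bounds need checking. For fixed designs, apply (3.7) with $E\hat\beta$ in place of $\hat\beta$. For sequential designs, apply the argument of Lemma 2.2 to the prediction at $z=s$.

*Case 2. Linear estimators.*

Let $\hat\beta=\sum b_jY(x_j)$ for a fixed design, where the $x_j$ are distinct and replicates are averaged. Finite risk requires $\sum b_jx_j'=I$, and taking traces gives $\sum|b_j|\ge\sqrt k$. By Khintchine's inequality some $z\in V$ has $\sum|b_j'z|\ge\sqrt{k/3}$. The choice $g(x_j)=c\operatorname{sign}(b_j'z)$ gives risk at least $c^2k/3$, however large $n$ may be.

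*Case 3. Randomization alone.*

The gain in Theorem 4.1 cannot be had merely by drawing the design at random.

**THEOREM 5.1.** $R_{\rm ran}(n)\ge(1-o(1))\,c^2k\max\{1/L,\ 1/(2\Lambda)\}$.

*Proof.* For the first bound, repeat the lower bound argument of Theorem 3.1 with $u^l=s^l$ and $t^2=2\log(nL)$. For each design, the last condition of (3.6) fails with probability at most $2q^2/L$. So there are fixed $s^l$ with $|\bar s|_1\le2k/\sqrt q$ for which it fails with probability at most $4q^2/L$ over the design. The rest is unchanged.

For the second bound, put $t^2=2(1+\epsilon)\Lambda$, $\delta=c/(t\sqrt k)$ and $\beta=\delta s$, with $s$ uniform on $V$. Let the regression function be $2c\rho(x)$, where $\rho(x)$ is an integer nearest to $\beta'x/(2c)$. Condition on the design. Hoeffding's inequality gives $E|\rho(x)|\le3e^{-t^2/2}$ for large $t$. By Gibbs' inequality the entropy of $\rho(x)$ is at most

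$$t^2E|\rho(x)|+\log\sum_{j=-\infty}^{\infty}e^{-t^2|j|}\le4t^2e^{-t^2/2}.$$

The mutual information $I$ between $s$ and the data is therefore at most $4nt^2e^{-t^2/2}=o(k)$. By independence of the $s_i$ and Pinsker's inequality, the posterior mean $\mu$ of $s$ satisfies $E|\mu|^2\le2I$. Applying (3.7) to the posterior gives $E|\hat\beta-\beta|_1\ge(1-o(1))\delta k$. Let $\epsilon\to0$. ∎

*Case 4. Regions with a much larger gain.*

Let $k$ be a power of 4, and let $s$ be a power of 2 with $2\le s\le\sqrt k/2$. There are $k/2+1$ orthonormal bases of $R^k$ such that vectors from different bases have inner product $\pm k^{-1/2}$ (Cameron and Seidel (1973)). Take $s+1$ of them, $\{u_{1j},\dots,u_{kj}\}$ for $j=0,\dots,s$. Let $X$ consist of the points $\pm u_{i0}$ and the sets

$$X_i=\Big\{s^{-1}\sum_{j=1}^sz_ju_{ij}:z\in\{-1,+1\}^s\Big\},\qquad i=1,\dots,k.$$

These points are all distinct, since any $2s$ of the $u_{ij}$ are linearly independent.

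**THEOREM 5.2.** For this region, $R_{\rm seq}(n)\le Cc^2s^2$ when $n\ge Ck\log^2k$, whereas $R_{\rm ran}(n)\ge c^2k/(16s^4)$ when $n\le ks/4$.

*Proof.* For the first assertion, work in the bounded model. Readings at the $u_{i0}$ give a $b$ such that $d=\beta-b$ has $|d'u_{i0}|\le1$ for all $i$. Put $\alpha_i^2=s^{-1}\sum_{j=1}^s(d'u_{ij})^2$. Then $\sum\alpha_i^2=|d|^2\le k$, and $|d'x|\le\alpha_i$ on $X_i$.

Read $\lceil24\log k\rceil$ uniform points of each $X_i$. Flag $X_i$ if some residual exceeds $\sqrt s+1$ in size. A flagged set has $\alpha_i>\sqrt s$, so at most $k/s$ sets are flagged. By the Paley–Zygmund inequality, a uniform point of $X_i$ has $|d'x|\ge\alpha_i/\sqrt{2s}$ with probability at least $1/12$. Thus, except with probability $1/k$, every set with $\alpha_i>4s$ is flagged.

On each flagged set, read the $s$ points whose $z$ are the rows of a Hadamard matrix. These readings determine $\beta'x$ throughout that set to within $\sqrt s$. Elsewhere predict $\beta'x$ by $b'x$. Let $\hat\beta$ give the best uniform fit to these predictions, which at most doubles the error. Since always $\alpha_i\le\sqrt k$, the risk is at most $64s^2+4$. Apply Lemma 2.1.

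For the second assertion, choose $i$ uniformly and choose $w$ uniformly on the unit sphere of $R^s$. Put $\beta=c\sqrt k\,s^{-1}\sum_jw_ju_{ij}$. Let the regression function be $c\sqrt k\,s^{-2}z'w$ on $X_i$ and zero elsewhere. It is within $c$ of $\beta'x$ on $X$.

Given the design, with probability at least $1/2$ the set $X_i$ contains at most $s/2$ design points. The component $w^\perp$ orthogonal to the corresponding vectors $z$ then has $E|w^\perp|^2\ge1/2$. Reversing $w^\perp$ preserves both the prior and the data. It moves $\beta$ in norm by at least

$$2c\sqrt k\,s^{-2}(1-s/\sqrt k)|w^\perp|_1\ge c\sqrt k\,s^{-2}|w^\perp|.$$

The Bayes risk is therefore at least $\tfrac12\cdot\tfrac14\cdot\tfrac12\,c^2k/s^4$. ∎

Take $s$ of order $\log^3k$ and $n=ks/4$. The sequential risk is then $O(c^2\log^6k)$, while every nonsequential design has risk at least of order $c^2k/\log^{12}k$. Apart from logarithms no larger ratio is possible at this sample size. Indeed, $R_{\rm seq}\ge c^2$ by Lemma 2.2, and $R_{\rm fix}=O(c^2k)$ by Lemma 2.1 and the design of Lattimore, Szepesvári and Weisz, which has $O(k\log\log k)$ points.

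## 6. General Remark.

The results are asymptotic in the number of variables. The powers of $\log n$ in Section 4 were chosen to keep the proof short, and the design is not proposed for small experiments. Theorems 3.1 and 5.1 determine $R_{\rm ran}$ within a factor of 2, but its exact constant is left open.

The sequential design relies on the contamination being a fixed function. It is for this reason that a probe which produced hits in step (a) continues to produce them in step (b). No smoothness of $g$ is required.
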